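# Cooperative communication at uncertain depth of reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of cooperative communication differ in how many times teacher and learner reason about each other, which is the depth of Sinkhorn scaling. Their robustness to violations of common ground has been compared at one step and in the limit. We study the depths in between, allow the depth to be random, and obtain bounds that are independent of dimension. In the worst case, depth $k$ amplifies a small disagreement by exactly $k$, whereas the limit does not amplify it. Randomizing the depth does not help. However, if the naive learner's average belief is within a constant factor of the prior, a log-concave depth with mean $k$ and standard deviation $\sigma$ has worst-case amplification of order $\sqrt{k/(1+\sigma)}$. This is $k^{1/2}$ for a fixed depth, $k^{1/4}$ for a Poisson depth, and a constant for a geometric depth. The main ingredient is a bound, linear in $k$, on the total Fisher information of the first $k$ Sinkhorn iterates.

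## 1 Introduction

A cooperative teacher selects data by reasoning about a learner, who in turn reasons about the teacher. Wang et al. (2020) identified this recursion with Sinkhorn scaling for entropy regularized optimal transport, and classified existing models by the depth at which they stop. They proved that the limiting plan depends smoothly on the agents' common ground. In simulations, they found it more robust than the one-step plan.

Bounded agents stop at a finite depth, which need not be the same for everyone. Behavioral models accordingly place a distribution on depth (Camerer et al., 2004; Franke and Degen, 2016). This raises a question that seems not to have been asked: *how does robustness to violations of common ground depend on the distribution of the depth of reasoning?* One might expect intermediate depths to interpolate between the two ends. We show that they can be far more fragile than either, and that uncertainty about depth can remove this fragility.

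The paper makes three contributions. After setting up the problem in Section 2, we find in Section 3.1 the exact worst-case modulus of continuity for every distribution of depth. In Section 3.2, we prove that fragile depths are rare under a condition on the naive learner alone. In Section 3.3, we derive the sharp trade-off between the size and the spread of the depth. Section 4 gives consequences for communication. All proofs are in the Supplementary Text.

## 2 Cooperative communication at random depth

### 2.1 Background on Sinkhorn scaling

Let $\mathcal D$ be a finite data space and $\mathcal H$ a finite hypothesis space. Each carries a positive prior, and we write $p$ for both priors. Let $M$ be a positive matrix over $\mathcal D\times\mathcal H$. We regard matrices as functions on the edges between $\mathcal D$ and $\mathcal H$, so that $M(x,y)=M(y,x)$.

Put $V_t=\mathcal D$ for odd $t$ and $V_t=\mathcal H$ for even $t$. Starting from $u_0=1$, **Sinkhorn scaling** defines, for $t\ge1$, $x\in V_t$ and $y\in V_{t-1}$,

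$$u_t(x)=\frac{p(x)}{\sum_{y'}M(x,y')u_{t-1}(y')},\qquad P_t(x,y)=u_t(x)M(x,y)u_{t-1}(y),\qquad K_t(x,y)=\frac{P_t(x,y)}{p(x)}.\tag{1}$$

The joint distribution $P_t=P_t(M)$ is the **plan at depth $t$**, and $K_t$ is its conditional plan. Thus $K_1$ is the naive learner, $K_2$ is the one-step teacher, and each $K_{t+1}$ responds to $K_t$ by Bayes' rule. The plans converge to the **Sinkhorn plan** $P_\infty(M)$, the diagonal scaling of $M$ whose marginals are the priors (Sinkhorn, 1967).

### 2.2 Random depth and violations of common ground

**Framework.** A *depth* is a random variable $\tau$ with values in $\{1,2,\dots\}$. With $\pi_t=\Pr(\tau=t)$, its plan is

$$P_\tau(M)=\sum_t\pi_tP_t(M).$$

This describes an agent who stops reasoning at a random time, or a population of agents with different depths.

Two agents may hold different matrices $M$ and $M'$. We measure their disagreement by

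$$d(M,M')=\max_{x,y}|\log M(x,y)-\log M'(x,y)|,$$

which is the uniform distance between their costs. Plans are compared by $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1$. A greediness parameter $\lambda$ is covered by applying our results to the entrywise powers $M^{[\lambda]}$, which multiplies $d$ by $\lambda$.

**Definition 1.** For a matrix $\delta$ with $\|\delta\|_\infty\le1$, let $M^\theta=Me^{\theta\delta}$ entrywise. When $\mathbb E\tau<\infty$, the **sensitivity** at depth $\tau$ is

$$S_\tau(M)=\sup_{\|\delta\|_\infty\le1}\Big\|\frac{d}{d\theta}P_\tau(M^\theta)\Big|_{\theta=0}\Big\|_1 .$$

**Definition 2.** Let $\rho_0(h)=\sum_dP_1(d,h)/p(h)$ be the ratio of the naive learner's average belief in $h$ to the prior of $h$. The **imbalance** of $M$ is

$$\kappa(M)=\max_h\max\{\rho_0(h),1/\rho_0(h)\}.$$

The imbalance is computed from a single normalization. A bound on it restricts neither the dimension nor the ratios between entries of $M$.

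### 2.3 Relation to existing results

**The limit.** Eckstein and Nutz (2022, Proposition 3.12) proved that $\mathrm{TV}(P_\infty(M),P_\infty(M'))\le d(M,M')/2$. Duan et al. (2026) proved stability in Hellinger distance, with a constant depending on the cost. Both results compare plans that have the same two marginals. Finite iterates for different matrices generally share only one.

**The iterates.** Deligiannidis et al. (2024) proved stability with respect to the priors, uniformly in depth, with a constant exponential in the cost. Pauwels and Vaiter (2023) showed that derivatives of the iterates converge, at a locally uniform rate. Forde (2026) bounds backpropagated gradients through Dobrushin coefficients. These estimates rely on contraction, whereas ours assume no rate of contraction.

Transient growth of derivatives is known for other iterative methods as the curse of unrolling (Scieur et al., 2022). At weak regularization, Sinkhorn scaling passes through long phases separated by abrupt transitions (G. Wang, 2026). Our lower bounds exploit transitions of this kind. Table 1 summarizes our results.

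**Table 1.** Worst-case sensitivity over all dimensions, for $k\ge1$ and fixed $\kappa_0>1$.

| Depth | All matrices | Imbalance at most $\kappa_0$ |
|---|---|---|
| One-step teacher, $\tau=2$ | $2$ | $\Theta(1)$ |
| Fixed, $\tau=k$ | $k$ | $\Theta(k^{1/2})$ |
| $1+\mathrm{Poisson}(k-1)$ | $k$ | $\Theta(k^{1/4})$ |
| Geometric with mean $k$ | $k$ | $\Theta(1)$ |
| Uniform on $\{k,\dots,2k\}$ | $3k/2$ | $\Theta(1)$ |
| Sinkhorn limit | $1$ | $1$ |

## 3 Analyzing robustness at intermediate depth

### 3.1 Instability for unrestricted common ground

As a benchmark, we record the sharp form of the bound of Eckstein and Nutz. It follows from their entropy calculation.

**Proposition 3.** *Over all dimensions, priors and positive matrices with $d(M,M')\le\epsilon$,*

$$\sup\ \mathrm{TV}\big(P_\infty(M),P_\infty(M')\big)=\tanh(\epsilon/2).$$

At finite depth, each normalization could in principle add a fresh copy of the error. The same matrix is used at every step, and the errors do not accumulate in the limit, so one might expect them to cancel. They need not cancel at all.

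**Theorem 4.** *For every depth $\tau$ and every $\epsilon>0$, over all dimensions, priors and positive matrices with $d(M,M')\le\epsilon$,*

$$\sup\ \mathrm{TV}\big(P_\tau(M),P_\tau(M')\big)=\mathbb E\tanh(\tau\epsilon/2).$$

*The supremum is unchanged if the matrices are square and the priors uniform. If $\mathbb E\tau<\infty$, the supremum of $S_\tau(M)$ is $\mathbb E\tau$.*

The upper bound is elementary. The substance of the theorem is a single pair $M,M'$ that nearly attains it at all depths $1,\dots,T$ simultaneously, for any given $T$. For small $\epsilon$ and large $T$, the two agents nearly agree after one step and in the limit. At every depth $t$ with $1/\epsilon\ll t\le T$, their plans are almost disjoint.

### 3.2 Fragile depths are rare under bounded imbalance

The matrices behind Theorem 4 have very large imbalance. To analyze bounded imbalance, fix $\delta$ with $\|\delta\|_\infty\le1$ and let

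$$I_t=\sum_{x,y}P_t(x,y)\Big(\frac{d}{d\theta}\log P_t(M^\theta)(x,y)\Big|_{\theta=0}\Big)^2.$$

This is the **Fisher information** that the plan at depth $t$ carries about the perturbation. By Cauchy–Schwarz, $\|dP_t/d\theta\|_1\le\sqrt{I_t}$.

If $\kappa(M)=1$, the plan is the same at every depth. Each step then acts on the derivative of $\log P_t$ as an orthogonal projection, so $I_t\le1$. If $\kappa(M)>1$, the inner product changes from step to step and this argument fails. The following estimate replaces it.

**Theorem 5.** *For all dimensions, priors, positive $M$, directions $\|\delta\|_\infty\le1$ and $T\ge1$,*

$$\sum_{t=1}^TI_t\le200\,\kappa(M)^4\,T.$$

In particular, for a given perturbation, at most a fraction $200\kappa(M)^4/A^2$ of the first $T$ depths amplify it by more than $A$.

### 3.3 Robustness through uncertainty about depth

For a depth $\tau$ with finite second moment, write

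$$k=(\mathbb E\tau^2)^{1/2},\qquad\sigma^2=\operatorname{Var}\tau,\qquad\pi_{\max}=\max_t\pi_t .$$

**Theorem 6.** *For every $\kappa_0>1$ there is $c(\kappa_0)>0$ such that, for every such $\tau$,*

$$c(\kappa_0)\sqrt{\frac{k}{1+\sigma}}\ \le\ \sup_{\kappa(M)\le\kappa_0}S_\tau(M)\ \le\ 30\,\kappa_0^2\sqrt{k\,\pi_{\max}} .$$

*The supremum is over all dimensions and priors. The lower bound already holds for square matrices with uniform priors. Moreover, if $d(M,M')\le\epsilon$, then*

$$\mathrm{TV}\big(P_\tau(M),P_\tau(M')\big)\le15\,\epsilon\,e^{4\epsilon}\kappa(M)^2\sqrt{k\,\pi_{\max}} .\tag{2}$$

The two bounds have the same order whenever $\pi_{\max}\le C/(1+\sigma)$. This holds, with an absolute constant $C$, for every log-concave distribution on the integers (Bobkov et al., 2022). For log-concave depths, the worst-case sensitivity is therefore

$$\Theta_{\kappa_0}\Big(\sqrt{k/(1+\sigma)}\Big).$$

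Here $k$ is comparable to the mean, because $\pi_{\max}\ge1/(4\mathbb E\tau)$ by Markov's inequality, and so $\sigma\le4C\,\mathbb E\tau$. A family of log-concave depths is thus uniformly robust exactly when $1+\sigma$ is at least a constant fraction of the mean depth.

## 4 Examples

### 4.1 Collapse of the Cooperative Index

Let $k$ be even. Suppose that the teacher reasons to depth $k$ from $M'$ and the learner reasons to depth $k+1$ from $M$. The probability that the learner infers the intended hypothesis is

$$\mathrm{CI}_k(M',M)=\sum_{h,d}P_k(M')(h,d)\,K_{k+1}(M)(d,h).$$

For a uniform prior on $\mathcal H$, this is the Cooperative Index of Yang et al. (2018).

**Proposition 7.** *For every even $k\ge2$ and $\epsilon>0$, there are priors and positive matrices with $d(M,M')\le\epsilon$ such that*

$$\mathrm{CI}_k(M,M)\ge1-5e^{-k\epsilon/2},\qquad\mathrm{CI}_k(M',M)\le4e^{-k\epsilon/2}.$$

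An arbitrarily small disagreement can therefore turn almost certain success into almost certain failure. For fully recursive agents, Proposition 3 limits the loss to $\tanh(\epsilon/2)$.

### 4.2 A teacher who stops at random

Let the teacher draw a depth uniformly from the even numbers in $(2m,4m]$. Then $k\pi_{\max}\le4$. Against any fixed learner, replacing $M$ by $M'$ changes the probability of success by at most the total variation between the teacher's plans. By (2), the change is at most

$$30\,\epsilon\,e^{4\epsilon}\kappa(M)^2,$$

for every $m$ and every dimension. A teacher who always stops at depth $2m$ can have sensitivity of order $\sqrt m$, even when $\kappa(M)\le1.01$. Random stopping removes this factor and at most doubles the computation.

## 5 Conclusions

Robustness at one step and in the limit does not imply robustness in between. Without a condition on the common ground, worst-case sensitivity equals mean depth. Under bounded imbalance and log-concave depth, it is governed by the ratio of the depth to its spread.

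We have not optimized the power of $\kappa$, although Theorem 4 shows that some dependence on $\kappa$ is necessary. The bounds in Theorem 6 need not match for irregular distributions, such as a few widely separated depths. Finally, our perturbations are multiplicative. The additive perturbations of nearly sparse matrices simulated by Wang et al. (2020) can be large in the metric $d$, so those experiments concern a different regime.

## Broader Impact

These are worst-case mathematical results and make no empirical claim about people. They show that testing a recursive model only at depth one and at convergence can miss failures. They also apply to truncated Sinkhorn layers in machine learning, where $S_\tau$ is a norm of the Jacobian with respect to the cost.

## References

- S. Bobkov, A. Marsiglietti and J. Melbourne (2022). Concentration functions and entropy bounds for discrete log-concave distributions. *Combin. Probab. Comput.* 31.
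- C. Camerer, T.-H. Ho and J.-K. Chong (2004). A cognitive hierarchy model of games. *Quart. J. Econ.* 119.
- S. Cohen and E. Fausti (2023). Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv preprint.
- E. B. Davies (1987). Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109.
- G. Deligiannidis, V. De Bortoli and A. Doucet (2024). Quantitative uniform stability of the iterative proportional fitting procedure. *Ann. Appl. Probab.* 34.
- D. Duan, H. Lyu and W. Powell (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.
- S. Eckstein and M. Nutz (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54.
- D. Forde (2026). Support topology and gradient mixing in Sinkhorn layers. arXiv:2609.07954.
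- M. Franke and J. Degen (2016). Reasoning in reference games: individual- vs. population-level probabilistic modeling. *PLoS ONE* 11.
- P. Ghosal and M. Nutz (2022). On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.
- T. Lyons and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- E. Pauwels and S. Vaiter (2023). The derivatives of Sinkhorn–Knopp converge. *SIAM J. Optim.* 33.
- D. Scieur, Q. Bertrand, G. Gidel and F. Pedregosa (2022). The curse of unrolling: rate of differentiating through optimization. *NeurIPS*.
- R. Sinkhorn (1967). Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74.
- G. Wang (2026). Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.
- P. Wang, J. Wang, P. Paranamana and P. Shafto (2020). A mathematical theory of cooperative communication. *NeurIPS*. arXiv:1910.02822.
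- S. C.-H. Yang, Y. Yu, A. Givchi, P. Wang, W. K. Vong and P. Shafto (2018). Optimal cooperative inference. *AISTATS*.

# Supplementary Text

## A Properties of Sinkhorn scaling

**Notation.** For a function $F$ on $V_t$, write $\langle F\rangle=\sum_xp(x)F(x)$. For a function $F$ on edges, write $K_tF(x)=\sum_yK_t(x,y)F(x,y)$ and $E_t[F]=\langle K_tF\rangle$. A function on $\mathcal D$ or on $\mathcal H$ is also regarded as a function on edges.

**An elementary inequality.** Let $\operatorname{logit}a=\log\frac{a}{1-a}$. For $0<b\le a<1$,

$$\operatorname{logit}a-\operatorname{logit}b=\int_b^a\frac{ds}{s(1-s)}\ge4\operatorname{artanh}(a-b),\tag{3}$$

because, among intervals of a given length, the integral is smallest on the one centered at $1/2$.

**Reduction to positive square matrices with uniform priors.** Our examples use rational priors and nonnegative matrices with no zero row or column. They can be converted as follows.

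First, write $p(x)=m(x)/n$ with integers $m(x)$ and $n$. Replace each $x$ by $m(x)$ copies, and each entry of $M$ by a constant block with entries $M(x,y)/(m(x)m(y))$. The result is an $n\times n$ problem with uniform priors. By induction, its plans are constant on blocks, with block sums $P_t(x,y)$. Imbalance, distances between plans and norms of their derivatives are unchanged.

Second, replace the zeros by a small positive number, and set $\delta=0$ there. The imbalance, each $P_t$ and each $dP_t/d\theta$ are continuous in that number at $0$. Since $\|P_t\|_1=1$ and $\|dP_t/d\theta\|_1\le t$ (see B.2), the same holds for $P_\tau$, and for its derivative when $\mathbb E\tau<\infty$.

**Marginal errors.** For $t\ge0$, define $\rho_t=u_t/u_{t+2}$ and $\ell_t=\log\rho_t$ on $V_t$. From (1), for $t\ge1$,

$$P_t(x,y)=p(y)\rho_{t-1}(y)K_{t+1}(y,x),\qquad K_{t+2}(x,y)=\frac{K_t(x,y)}{\rho_t(x)\rho_{t-1}(y)}.\tag{4}$$

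So $p\rho_{t-1}$ is the marginal of $P_t$ on $V_{t-1}$, in agreement with Definition 2. Summing the second identity over $y$ gives

$$\rho_t=K_t(1/\rho_{t-1}).\tag{5}$$

Hence $1/\kappa\le\rho_t\le\kappa$ for all $t$, where $\kappa=\kappa(M)$. Define

$$g_t(x)=D_{\mathrm{KL}}\big(K_t(x,\cdot)\,\|\,K_{t+2}(x,\cdot)\big)=\ell_t(x)+K_t\ell_{t-1}(x)\ge0,\qquad f(\ell)=e^{|\ell|}-|\ell|-1.$$

Part (c) below is a form of the classical monotonicity of marginal entropies; see Ghosal and Nutz (2022).

**Lemma A.1.** *For $t\ge1$:*

- *(a) $f(\ell_t)+g_t\le K_tf(\ell_{t-1})$;*
- *(b) $K_t\big[(1/\rho_{t-1}-\rho_t)^2\big]\le2\kappa^2g_t$;*
- *(c) $\sum_{t\ge1}\langle g_t\rangle\le2\log\kappa$.*

*Proof.* (a) The function $F(\xi)=f(\log\xi)+\log\xi$ equals $\xi-1$ for $\xi\ge1$, and $1/\xi+2\log\xi-1$ for $\xi\le1$. It is convex. Since $f$ is even, Jensen's inequality and (5) give $f(\ell_t)+\ell_t\le K_t[f(\ell_{t-1})-\ell_{t-1}]$, which is (a).

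(b) The second derivative of $-\log\xi$ is at least $\kappa^{-2}$ on $(0,\kappa]$. Expand around $\rho_t(x)$, evaluate at $\xi=1/\rho_{t-1}(y)$, and average using (5).

(c) Let $H_t=\langle\rho_t\ell_t\rangle$, a relative entropy lying in $[0,\log\kappa]$. By (4), $\langle g_t\rangle=\langle\ell_t\rangle+H_{t-1}$. By (5) and convexity of $\xi\log\xi$,

$$H_{t+1}\le E_{t+1}[-\ell_t/\rho_t]=-\langle\ell_t\rangle.$$

Thus $\langle g_t\rangle\le H_{t-1}-H_{t+1}$, and the sum telescopes. ∎

**Derivatives.** Let $v_t$ and $w_t$ be the derivatives of $\log u_t$ and $\log P_t$ along $M^\theta$ at $\theta=0$. Then

$$v_0=0,\qquad v_t=-K_t(\delta+v_{t-1}),\qquad w_t=\delta+v_t+v_{t-1},\qquad K_tw_t=0,\qquad I_t=E_t[w_t^2].\tag{6}$$

## B Proofs

### B.1 Proof of Proposition 3

Let $P,P'$ be the two limits, and suppose that $z=\mathrm{TV}(P,P')>0$. The difference between $\log(P'/P)$ and $\log(M'/M)$ is a function of the row plus a function of the column. Since $P$ and $P'$ have the same marginals,

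$$\sum(P'-P)\log\frac{P'}{P}=\sum(P'-P)\log\frac{M'}{M}\le2\epsilon z.$$

Apply the data processing inequality to the event $\{P'>P\}$, and then (3). The left side is at least $4z\operatorname{artanh}z$, so $z\le\tanh(\epsilon/2)$.

For equality, take uniform priors and

$$M=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\delta=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\text{so that}\quad P_t(M^\theta)=\frac{e^{\theta\delta}}{4\cosh\theta}\ \text{ for all }t.\tag{7}$$

Compare $\theta=\epsilon/2$ with $\theta=-\epsilon/2$. ∎

### B.2 Proof of Theorem 4

**Upper bound.** By induction in (1), $|\log u_t'-\log u_t|\le t\epsilon$. So $K_t'(x,\cdot)$ is obtained from $K_t(x,\cdot)$ by multiplying by factors in $[e^{-t\epsilon},e^{t\epsilon}]$ and normalizing. The logit of the probability of any nontrivial event changes by at most $2t\epsilon$. By (3), the total variation between these conditional plans is at most $\tanh(t\epsilon/2)$. This is the known comparison with Hilbert's metric (Cohen and Fausti, 2023). Now average over $x$ and $t$.

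**Construction.** Fix $T\ge2$, and let $N$ be a large integer. We build a bipartite graph with two *hubs*, one in $\mathcal D$ and one in $\mathcal H$.

For each $j\in\{1,\dots,T\}$, add two *arms* of length $j$, labeled $+$ and $-$. Such an arm is a path $x_0,\dots,x_j$ with $x_i\in V_i$, in which $x_j$ is the hub in $V_j$ and the other vertices are new. Write $e_i=x_{i-1}x_i$. Attach a new leaf to each of $x_0,\dots,x_{j-1}$.

Give each vertex the weight $N^{\omega(x)}$, where

$$\omega=0\text{ at leaves},\qquad\omega=2^{j+1}\text{ at }x_0,\dots,x_{j-1}\text{ on an arm of length }j,\qquad\omega=\Omega:=2^{T+2}\text{ at hubs}.$$

Increase the weight of one hub, by a bounded factor, so that both sides have the same total weight $n$. Let $p$ be weight divided by $n$. Each hub has prior tending to $1$ as $N\to\infty$.

On an arm of length $j$, and for $1\le s\le i-2$, define the *prescribed increment* of $e_i$ at step $s$ as follows. It is $\Omega-2^s$ if the endpoint of $e_i$ in $V_s$ is a hub, and $2^{j+1}$ otherwise. All these increments are positive.

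Set $M=0$ off the graph and $M(e)=N^{\mu(e)}$ on it, where:

- $\mu=0$ on leaf edges;
- $\mu(e_1)=2^j$;
- for $i\ge2$, $\mu(e_i)$ is minus the sum of the prescribed increments of $e_i$.

Finally, put $\delta(e_i)=\pm(-1)^{j-i}$ on the arm of length $j$ labeled $\pm$, and $\delta=0$ elsewhere.

**Dynamics.** Fix $\theta$ and scale $M^\theta$. Let the mass of an edge $e$ be $M^\theta(e)$ initially, and $nP_s(e)$ after step $s$. For $s\le T$, every mass is within a factor independent of $N$ of a power of $N$. Step $s$ adds to the exponent of each edge at $x\in V_s$ the amount

$$\omega(x)-(\text{largest exponent of an edge at }x).$$

We claim that, just before step $s\le T$:

1. At a non-hub arm vertex $x_i\in V_s$ with $i\ge s+2$, the largest exponent is $0$.
2. At the vertex $x_s$ of an arm of length $j>s$, the largest exponent is $2^j$, attained only by $e_s$.
3. At the hub in $V_s$, the largest exponent is $2^s$, attained only by the last edges of the two arms of length $s$.

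Suppose the claim holds at all earlier steps. By parts 1 and 3, each $e_i$ with $i\ge s$ has received its prescribed increments at steps up to $\min(s-1,i-2)$. If $i=s\ge2$, it has also received $2^{j+1}-2^j$ at step $s-1$, by part 2. Therefore $e_s$ has exponent $2^j$, and each $e_i$ with $i>s$ has exponent at most $0$.

The leaf edge of an arm vertex in $V_s$ has exponent $0$, either initially or because its leaf has just been normalized. This proves parts 1 and 2.

For part 3, it remains to consider last edges of arms of length $j\le s-2$. Such an edge has just been normalized at $x_{j-1}$, so its exponent is at most $2^{j+1}<2^s$. This proves the claim.

**Conclusion.** By part 2, along an arm of length $j$,

$$u_s(x_s)=(1+o(1))\frac{p(x_s)}{M^\theta(e_s)\,u_{s-1}(x_{s-1})},\qquad1\le s<j.$$

The signs of $\delta$ alternate, so

$$M^\theta(e_j)\,u_{j-1}(x_{j-1})=(1+o(1))\,C_{j,N}\,e^{\pm j\theta},$$

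with the same $C_{j,N}$ on both arms. By part 3, $P_j(M^\theta)$ gives the last edges of these two arms the probabilities

$$\tfrac12(1\pm\tanh j\theta)+o(1),\tag{8}$$

and gives all other edges total probability $o(1)$.

Take $\theta=\pm\epsilon/2$, and evaluate both plans on the set of last edges of all $+$ arms. This gives

$$\mathrm{TV}\big(P_\tau(M^{\epsilon/2}),P_\tau(M^{-\epsilon/2})\big)\ge\sum_{j\le T}\pi_j\tanh(j\epsilon/2)-\Pr(\tau>T)-o(1).$$

Apply the reduction of Section A, let $N\to\infty$, and then let $T\to\infty$.

For the last assertion, the upper bound gives $S_\tau\le\mathbb E\tau$. Conversely, if $S_\tau\le A$ everywhere, integration along $M^\theta$ gives $2\,\mathbb E\tanh(\tau\epsilon/2)\le A\epsilon$. Letting $\epsilon\to0$ gives $A\ge\mathbb E\tau$. ∎

### B.3 Proof of Theorem 5

We first show that $v_t$ has size $O(\sqrt T)$ on average over the places where the conditional plans change. We then insert this into an energy estimate. The exponential weight is in the spirit of Davies (1987), and the cancellation between opposite steps is in the spirit of Lyons and Zheng (1988). The function $f$ compensates for the absence of a fixed reversible measure.

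**Step 1: an exponential estimate.** Fix $\eta\in\mathbb R$, and put

$$\eta_t=(-1)^t\eta,\qquad Y_t=\eta_tv_t+f(\ell_t)+\tfrac12\ell_t,\qquad\Psi_t=\langle e^{Y_t}\rangle.$$

By (6), the identity $K_t\ell_{t-1}=g_t-\ell_t$ and Lemma A.1(a),

$$K_t\big[Y_{t-1}-\ell_{t-1}-\eta_t\delta\big]=\eta_tv_t+K_tf(\ell_{t-1})+\tfrac12(\ell_t-g_t)\ \ge\ Y_t+\tfrac12g_t.\tag{9}$$

Jensen's inequality and (4) now give

$$\langle e^{Y_t+g_t/2}\rangle\le E_t\big[e^{Y_{t-1}-\ell_{t-1}-\eta_t\delta}\big]=\big\langle e^{Y_{t-1}}\,K_{t+1}e^{\eta_{t-1}\delta}\big\rangle.\tag{10}$$

For $t=1$, the right side is at most $e^{|\eta|}\Psi_0$. For $t\ge2$, Hoeffding's lemma and Pinsker's inequality give

$$\begin{aligned}\log K_{t+1}e^{\eta_{t-1}\delta}&\le\eta_{t-1}K_{t+1}\delta+\tfrac12\eta^2\\&\le\eta_{t-1}K_{t-1}\delta+|\eta|\sqrt{2g_{t-1}}+\tfrac12\eta^2\\&\le\eta_{t-1}K_{t-1}\delta+\tfrac12g_{t-1}+\tfrac32\eta^2.\end{aligned}$$

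Add $Y_{t-1}$ and use (9) at time $t-1$. The terms containing $\delta$ cancel, leaving

$$Y_{t-1}+\log K_{t+1}e^{\eta_{t-1}\delta}\le K_{t-1}[Y_{t-2}-\ell_{t-2}]+\tfrac32\eta^2.$$

Insert this into (10), and apply Jensen's inequality and (4) again. Since $e^{g/2}\ge1+g/2$,

$$\Psi_t+\tfrac12\langle g_te^{Y_t}\rangle\le e^{3\eta^2/2}\,\Psi_{t-2}\qquad(t\ge2).$$

Multiply by $e^{-3\eta^2t/4}$ and sum over $t$, including the bound for $t=1$. The $\Psi$ terms telescope within each parity, and we obtain

$$\sum_{t=1}^T\langle g_te^{Y_t}\rangle\le4e^{\eta^2T+|\eta|}\Psi_0.$$

We have $\Psi_0\le e^{\kappa-1}\langle\sqrt{\rho_0}\rangle\le e^{\kappa-1}$. Also $f(\ell)+\ell/2\ge\ell^2/2+\ell/2\ge-1/8$. Take $\eta=\pm a$ with $a=\sqrt{\kappa/T}\le\kappa$, and add the two estimates:

$$\sum_{t=1}^T\langle g_te^{a|v_t|}\rangle\le8e^{-7/8}e^{3\kappa}\le4e^{3\kappa}.$$

For $z\ge0$, we have $z^2\le18\kappa^2+2(z-3\kappa)_+^2\le18\kappa^2+2e^{z-3\kappa}$. Apply this to $z=a|v_t|$ and use Lemma A.1(c):

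$$Q:=\sum_{t=1}^T\langle g_tv_t^2\rangle\le\frac T\kappa\,\big(36\kappa^2\log\kappa+8\big)\le22\kappa^2T.\tag{11}$$

**Step 2: an energy estimate.** Since $K_tw_t=0$ and $\delta+v_{t-1}=w_t-v_t$,

$$E_t[(\delta+v_{t-1})^2]=I_t+\langle v_t^2\rangle.$$

In particular, $I_1+\langle v_1^2\rangle\le1$. For $t\ge2$, the function $v_{t-2}=w_{t-1}-(\delta+v_{t-1})$ is defined on $V_t$. Square it and apply $E_t$. As $w_{t-1}^2-2w_{t-1}\delta\ge-1$, we get

$$I_t+\langle v_t^2\rangle\le\langle v_{t-2}^2\rangle+1+2E_t[w_{t-1}v_{t-1}].\tag{12}$$

Now $P_t=P_{t-1}/\rho_{t-2}$ and $K_{t-1}w_{t-1}=0$. With Lemma A.1(b), this gives

$$2E_t[w_{t-1}v_{t-1}]=2E_{t-1}\big[w_{t-1}v_{t-1}(1/\rho_{t-2}-\rho_{t-1})\big]\le\tfrac12I_{t-1}+4\kappa^2\langle g_{t-1}v_{t-1}^2\rangle.$$

Summing (12), together with the bound for $t=1$, gives

$$\sum_{t\le T}I_t\le T+\tfrac12\sum_{t\le T}I_t+4\kappa^2Q.$$

By (11), $\sum_{t\le T}I_t\le2T+176\kappa^4T\le200\kappa^4T$. ∎

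### B.4 Proof of Theorem 6

**Upper bound.** The weights $(1+t/k)^{-2}$ decrease, and their sum over $t\ge1$ is at most $k$. Theorem 5 and summation by parts therefore give

$$\sum_t\frac{I_t}{(1+t/k)^2}\le200\kappa^4k.$$

Also $\mathbb E(1+\tau/k)^2\le4$. By Cauchy–Schwarz,

$$\Big\|\frac{dP_\tau}{d\theta}\Big\|_1\le\sum_t\pi_t\sqrt{I_t}\le2\Big(\pi_{\max}\sum_t\frac{I_t}{(1+t/k)^2}\Big)^{1/2}\le30\kappa^2\sqrt{k\pi_{\max}}.$$

For (2), write $M'=Me^{\epsilon\delta}$. For $0\le\theta\le\epsilon$, the entries of $P_1(M^\theta)$ are within a factor $e^{2\epsilon}$ of those of $P_1(M)$. Hence $\kappa(M^\theta)\le e^{2\epsilon}\kappa(M)$, and integration in $\theta$ gives (2).

**Lower bound.** If $k<10(1+\sigma)$, example (7) suffices, since it has imbalance $1$ and sensitivity at least $1$.

Otherwise, let $t_0$ be the largest odd integer at most $\mathbb E\tau-2\sigma$, and let $\Delta=4\sigma+2$. Since $\mathbb E\tau\ge k-\sigma$, we have $t_0\ge k-3\sigma-2\ge0.7k\ge7$. By Chebyshev's inequality,

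$$\Pr(t_0\le\tau\le t_0+\Delta)\ge\tfrac34.\tag{13}$$

We construct a matrix with sensitivity at least $c\sqrt{t_0/\Delta}$. Here and below, $c$ denotes a positive constant depending only on $\kappa_0$. The error will accumulate along one direction of a torus until time $t_0$. Edges in the other direction then become active, and release it over about $\Delta$ steps.

*The matrix.* Fix a rational $\beta\in(1,\kappa_0)$, and put

$$\alpha=\frac1{1+\beta},\qquad\alpha'=\frac\beta{1+\beta},\qquad L_1=8\lceil\sqrt{t_0}\rceil,\qquad L_2=8\lceil\sqrt\Delta\rceil.$$

Let $\mathcal D=A\sqcup A'$ and $\mathcal H=B\sqcup B'$, where each class is a copy of $\mathbb Z_{L_1}\times\mathbb Z_{L_2}$. The priors are uniform within classes. They give total mass $\alpha$ to each of $A,B'$, and $\alpha'$ to each of $A',B$. There are three families of edges:

- $(i,j)\in A$ is joined to $(i\pm1,j)\in B$;
- $(i,j)\in A'$ is joined to $(i,j\pm1)\in B$;
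- $(i,j)\in A'$ is joined to $(i,j)\in B'$.

Define

$$s_t=\frac{\alpha'-\alpha}{1+\beta^{t_0-t}},\qquad\text{which satisfies}\qquad s_{t+1}=\frac{\alpha's_t}{\alpha+s_t}.$$

Let $M$ be zero off these edges and constant on each family, with total masses $(\alpha,s_1,\alpha'-s_1)$.

By induction, $P_t$ is constant on each family. Its masses are $(\alpha,s_t,\alpha'-s_t)$ for odd $t$, and $(\alpha'-s_t,s_t,\alpha)$ for even $t$. The two values of $\rho_0$ are $(\alpha+s_1)/\alpha'$ and $(\alpha'-s_1)/\alpha$, so $\kappa(M)<\beta$.

From a vertex of $A'$ or $B$, the kernel $K_t$ uses the second family with probability $q_t=s_t/\alpha'$. We have

$$1-q_t=\frac{1+\beta^{t-1-t_0}}{1+\beta^{t-t_0}},\qquad\text{and hence}\qquad\prod_{t=1}^{t_0}(1-q_t)\ge\tfrac12.\tag{14}$$

*The perturbation.* Put

$$\phi(i,j)=\cos\frac{2\pi i}{L_1}\cos\frac{2\pi j}{L_2},\qquad\gamma_1=\cos\frac{2\pi}{L_1},\qquad\gamma_2=\cos\frac{2\pi}{L_2},\qquad R=\frac{L_1}{2\pi}.$$

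On an edge from $x\in A$ to $y\in B$, let $\delta(x,y)=R(\phi(x)-\phi(y))$. Let $\delta=0$ elsewhere. Then $\|\delta\|_\infty\le1$.

By (6), $v_t=(-1)^ta_t\phi$ on $A$ or $B$, and $v_t=(-1)^tb_t\phi$ on $A'$ or $B'$. Here $a_0=b_0=0$ and, with $G(a)=\gamma_1a+(1-\gamma_1)R$,

$$\begin{array}{lll}t\text{ odd:}&a_t=G(a_{t-1}),&b_t=(1-q_t)b_{t-1}+q_t\gamma_2a_{t-1};\\[2pt]t\text{ even:}&a_t=(1-q_t)G(a_{t-1})+q_t\gamma_2b_{t-1},\quad&b_t=b_{t-1}.\end{array}$$

All $a_t$ and $b_t$ lie in $[0,R]$. For both parities, $a_t\ge(1-q_t)G(a_{t-1})$. Induction and (14) give

$$a_t\ge R(1-\gamma_1^t)\prod_{s\le t}(1-q_s)\ge\tfrac12R(1-\gamma_1^t)\qquad(t\le t_0).$$

Since $1-\gamma_1\ge c/t_0$, both $a_{t_0-1}$ and $a_{t_0}$ are at least $c\sqrt{t_0}$. So is $b_{t_0}\ge q_{t_0}\gamma_2a_{t_0-1}$, because $q_{t_0}=(1-1/\beta)/2$.

As $G(a)\ge a$ on $[0,R]$, the recursion also gives

$$\min(a_t,b_t)\ge\gamma_2\min(a_{t-1},b_{t-1}).$$

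Moreover, $\gamma_2^\Delta\ge1-2\pi^2\Delta/L_2^2>1/2$. Therefore

$$a_t\ge c\sqrt{t_0}\qquad\text{for }t_0-1\le t\le t_0+\Delta.\tag{15}$$

*The response.* Let $t^*$ be the largest even integer at most $t$. For $x=(i,j)\in A'$, let $y^\pm=(i,j\pm1)\in B$. Both edges $xy^\pm$ have probability $s_t/(2L_1L_2)$ under $P_t$, and

$$w_t(x,y^+)-w_t(x,y^-)=-2a_{t^*}\cos\frac{2\pi i}{L_1}\,\sin\frac{2\pi j}{L_2}\,\sin\frac{2\pi}{L_2}.$$

Since $a_{t^*}\ge0$, contributions from different depths do not cancel. The averages of $|\cos(2\pi i/L_1)|$ and $|\sin(2\pi j/L_2)|$ are each at least $1/2$. Summing over $x\in A'$ gives

$$\Big\|\frac{dP_\tau}{d\theta}\Big\|_1\ge\frac14\sin\frac{2\pi}{L_2}\ \mathbb E[s_\tau a_{\tau^*}].$$

For $t\ge t_0$ we have $s_t\ge(\alpha'-\alpha)/2$. By (13) and (15), the right side is at least $c\sqrt{t_0/\Delta}$, and hence at least $c\sqrt{k/(1+\sigma)}$. The reduction of Section A makes the matrix positive and square, with uniform priors and imbalance below $\kappa_0$. ∎

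### B.5 Proof of Proposition 7

Let $q=1/(1+e^{k\epsilon})$ and $\zeta=\sqrt q<e^{-k\epsilon/2}$. Use the construction of B.2 with $T=k$, with the following addition before the total weights are equalized.

On each arm of length $k$, join the datum $x_{k-1}$ to a new *decoy* hypothesis of weight $\lceil\zeta N^\Omega\rceil$. Give the decoy its own leaf, and set $\delta=0$ on the new edges. Choose the initial exponent of the edge from $x_{k-1}$ to the decoy as for $e_k$, with $\Omega$ in place of $\Omega-2^s$.

The induction in B.2 still applies. At the decoy, the largest exponent is $0$ before each of its steps $s\le k-2$. Its edge to $x_{k-1}$ therefore has exponent at most $0$ through step $k-2$, and exponent $2^k$ after step $k-1$. At step $k$, this edge receives almost all the decoy's mass.

Let $M$ and $M'$ now denote the matrices at $\theta=-\epsilon/2$ and $\theta=\epsilon/2$. As $N\to\infty$, both plans at depth $k$ concentrate on four edges. As in (8), their masses, multiplied by $1+2\zeta$, tend to:

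| | hub, datum $+$ | hub, datum $-$ | decoy, datum $+$ | decoy, datum $-$ |
|---|---|---|---|---|
| $M$ | $q$ | $1-q$ | $\zeta$ | $\zeta$ |
| $M'$ | $1-q$ | $q$ | $\zeta$ | $\zeta$ |

The learner $K_{k+1}(M)$ conditions the first row on the datum. Hence

$$\lim\mathrm{CI}_k(M,M)\ge\frac{1-q}{1+2\zeta}\cdot\frac{1-q}{1-q+\zeta}\ge1-5\zeta,\qquad\lim\mathrm{CI}_k(M',M)\le\frac q{q+\zeta}+q+2\zeta\le4\zeta.$$

Since $\zeta<e^{-k\epsilon/2}$, the stated inequalities hold strictly for large $N$. They persist when the zeros of both matrices are replaced by the same sufficiently small positive number. ∎
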